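# Sharp Limits of Stochastic Client Selection under Successive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The E3CS scheme of Huang et al. selects $k$ of $K$ volatile clients per round. It computes an allocation with entries between a fairness quota $\sigma$ and 1, and draws clients one at a time without replacement. Its $O(\sqrt T)$ regret guarantee assumes that the allocation equals the inclusion probabilities, which is false in general for $k\ge2$. We determine what can be achieved with this sampler. For $K>k\ge 2$ and every constant quota $0<\sigma<k/K$, every selection rule has linear worst-case regret against the benchmark of Huang et al. We find the exact fraction of that benchmark which the best rule guarantees asymptotically, and the exact fraction for E3CS. In the worst case over $K$ and $\sigma$, both lose $c_*k+O(1)$ returned models per round, where $c_*=0.1544\ldots$. The upper bound comes from a new inequality for successive sampling, valid for every population size and sharp up to an additive constant. The usual loss-based estimator does far worse for large $k$. When $K\ge 2k$, its worst-case regret per round tends to $k(1-1/H_k)$ as $\sigma\to0$, where $H_k$ is the harmonic number.

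## I. Introduction

### A. Background

A federated learning server can invite only a few clients per round, and an invited client may fail to return its model. Huang et al. [1] propose to maximize the *cumulative effective participation* (CEP), the number of returned models, while reserving a probability $\sigma$ for every client. Their algorithm E3CS adapts Exp3 [2] to this task. For a constant quota, they state the regret bound

$$2\sqrt{TK(k-K\sigma)\ln K}.\tag{1}$$

### B. Motivations

Both problem P2 and Algorithm 1 of [1] turn an allocation $p$ into a set of clients by multinomial draws without replacement. Statisticians call this *successive sampling*. The analysis assumes that client $i$ is then included with probability $p_i$. However, for $k=2$ and $p=(1,\frac12,\frac12)$, the first client is left out with probability $\frac12\cdot\frac13$.

This mismatch is classical, and a sampler with exact marginals removes it. Successive sampling is nevertheless the default in common numerical libraries, so its cost is worth knowing. It changes which clients are selected, and it also biases the estimates that determine later allocations. We ask how much of this cost a better selection rule can avoid.

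### C. Contributions

All results assume $K>k\ge2$ and a constant quota.

- **A sampling inequality.** For weights in $(0,1]$ summing to $k$, the relative shortfalls of the inclusion probabilities add up to at most $c_*k+\frac12$. For large $K$ they can reach $c_*k-1$ (Theorem 1).
- **A limit for every rule.** If $0<\sigma<k/K$, no rule that keeps the sampler and the allocation constraints has sublinear regret, even if it knows all failures in advance. We find the optimal efficiency ratio and a rule attaining it (Theorem 2).
- **The guarantee of E3CS.** For these quotas, we find its exact ratio. We also determine its worst regret per round over $K$ and $\sigma$ to within $3/2$ (Theorem 3).
- **A separation between gains and losses.** For $K\ge2k$ and small quotas, the loss-based variant can collect almost nothing while the benchmark succeeds on almost a $1-1/H_k$ fraction of its selections. This fraction is sharp (Theorem 4).

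## II. Related Works

### A. Multiple Plays and Fairness

Exp3.M [3], on which E3CS is built, obtains exact marginals by dependent rounding [4]. With exact marginals and no quota, regret $O(\sqrt{kKT})$ is attainable [5]. Chen et al. [6] treat probability floors with one play per round, where the mismatch does not arise. Zhao et al. [12] sample federated clients without replacement and adjust their gradient estimates accordingly. These analyses do not cover the uncorrected sampler.

We use standard ideas from this literature: a mirror descent potential, randomization over vertices [5], and loss-based estimation [15]. Deriving an efficiency ratio from a no-regret inequality follows the smoothness arguments of Roughgarden [7].

### B. Successive Sampling

Rosén [8] established the large-sample approximation $1-e^{-\tau p_i}$ of the inclusion probabilities, for a normalizing constant $\tau$. Kochar and Korwar [9] showed that the inclusion probabilities are majorized by the normalized weights. In particular, the quota itself survives the sampler. Yu [10] strengthened these comparisons, and Tillé [11] warns against confusing the two vectors.

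These results give the direction of the distortion and its asymptotic form. To our knowledge, its worst-case total size and the learning guarantees below are new. We borrow the exponential clock representation [13] and a comparison of Pledger and Proschan [14].

## III. Problem Formulation

**Allocations.** Fix $K>k\ge2$ and $0\le\sigma<k/K$, and let

$$\mathcal P=\Big\{p\in[\sigma,1]^K:\ \sum_i p_i=k\Big\}.$$

**Sampler.** Given $p$, the sampler makes $k$ draws. Each draw chooses a client not yet drawn, with probability proportional to its entry of $p$. Let $\pi_i(p)$ be the probability that $i$ is drawn. For $p_i>0$, put $r_i(p)=\pi_i(p)/p_i$.

**Protocol.** Success indicators $x_t\in\{0,1\}^K$, $t\le T$, are fixed in advance. In round $t$, a possibly randomized *rule* submits a vector in $\mathcal P$. The sampler returns $A_t$, and the rule observes $x_{i,t}$ for $i\in A_t$. We write $\mathbb E_t$ for expectation given the earlier rounds.

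**Objective.** Define

$$\mathrm{CEP}=\mathbb E\sum_{t}\sum_{i\in A_t}x_{i,t},\qquad \mathrm{OPT}=\max_{q\in\mathcal P}\sum_t\langle q,x_t\rangle,\qquad R_T=\mathrm{OPT}-\mathrm{CEP}.$$

The notation of [1] allows the comparator to vary with $t$, but its proof treats it as fixed. Our lower bounds also hold for the larger, time-varying benchmark.

**Two extreme allocations.** The vertices of $\mathcal P$ are the permutations of one nonincreasing vector $v$. It has at most one entry strictly between $\sigma$ and 1, and $v_1=\min\{1,k-(K-1)\sigma\}$. Averaging its other entries gives

$$\bar v=(v_1,a,\dots,a),\qquad a=\frac{k-v_1}{K-1}.$$

Let $n_1$ be the number of entries of $v$ equal to $v_1$, and set

$$\alpha=r_1(v),\qquad D=n_1v_1(1-\alpha),\qquad \beta=r_1(\bar v)=\frac1{v_1}\Big(1-\prod_{j=1}^k\frac{(K-j)a}{v_1+(K-j)a}\Big).$$

Finally, let $H_k=\sum_{j\le k}1/j$, $B=k\ln(eK/k)\le K$, and

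$$c_*=\max_{z>1}\Big(e^z+\frac1{z-1}\Big)^{-1}=0.1544\ldots$$

The maximum is attained at $z_*=1.4776\ldots$.

## IV. Solution and Algorithms

### A. Preliminary Properties of the Sampler

Give client $i$ an independent exponential clock $C_i$ of rate $p_i$. By memorylessness, the first $k$ clocks to ring form a successive sample. Let $Z$ be the $k$-th ringing time, and $Z_i$ the $k$-th ringing time among clocks other than $C_i$. Client $i$ is drawn exactly when $C_i<Z_i$. Since $\Pr(C_i<u)=p_i\,\mathbb E\min(C_i,u)$ for each fixed $u$,

$$r_i=\mathbb E\min(C_i,Z_i)=\mathbb E\min(C_i,Z).\tag{2}$$

**Fact 1** ([14]). *If a rate vector is replaced by one that it majorizes, the number of clocks that have rung by any fixed time increases stochastically.*

*Proof.* It suffices to move two rates $b,b'$ closer while keeping their sum. The probability that neither has rung by time $u$ is unchanged. The probability $1-e^{-bu}-e^{-b'u}+e^{-(b+b')u}$ that both have rung increases. ∎

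**Claim 1.** *Let $p\in(0,1]^K$ have sum $k$.*

*(a) If $p_i>p_j$, then $r_i<r_j$. If $p$ is not uniform, its largest entries have $r_i<1$, its smallest have $r_i>1$, and $\sum_i r_i>K$.*

*(b) For every $i$, $\;1-1/e\le r_i\le H_k$.*

*Proof.* (a) Let $N'(u)$ count the clocks other than $i,j$ that have rung by time $u$. By (2), $r_i=\int_0^\infty\Pr(C_i>u,Z>u)\,du$. Therefore

$$r_i-r_j=\int_0^\infty(e^{-p_iu}-e^{-p_ju})\Pr(N'(u)\le k-2)\,du<0.$$

The other assertions follow from $\sum_ip_ir_i=\sum_ip_i$ and $\sum_{i,j}(p_i-p_j)(r_i-r_j)=2k(K-\sum_ir_i)$.

(b) Until $i$ is drawn, each draw picks it with probability at least $p_i/k$. Thus $\pi_i\ge1-e^{-p_i}\ge(1-1/e)p_i$. After $j$ rings, the remaining rate is at least $k-j$. Hence $r_i\le\mathbb EZ\le H_k$. ∎

**Claim 2.** *If $\sigma>0$, then $\pi_i(p)\le\alpha v_1$ and $r_i(p)\ge\beta$ for all $p\in\mathcal P$ and all $i$.*

*Proof.* Take $i=1$. Raise $p_1$ to $v_1$ and lower other entries so as to stay in $\mathcal P$. This can only increase $\pi_1$. The other entries are now majorized by $(v_2,\dots,v_K)$, so Fact 1 gives $\pi_1(p)\le\pi_1(v)$.

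For the second bound, put $w=p_1\le v_1$ and $b=(k-w)/(K-1)$. By Fact 1 and (2), replacing all other entries by $b$ can only decrease $r_1$. Summing over the draw that picks client 1 gives

$$r_1(w,b,\dots,b)=\sum_{j=0}^{k-1}\frac1{k-jb}\prod_{l=0}^{j-1}\frac{(K-1-l)b}{w+(K-1-l)b}.$$

Every factor is nonincreasing in $w$, and the value at $w=v_1$ is $\beta$. ∎

### B. Algorithms

Put $s=(k-K\sigma)/(1-\sigma)\in(0,k]$. In terms of log-weights $\theta_t$, with $\theta_1=0$, the allocation of E3CS is

$$p_{i,t}=\sigma+(1-\sigma)y_{i,t},\qquad y_{i,t}=\min\{1,e^{\theta_{i,t}-\lambda_t}\},\tag{3}$$

where $\lambda_t$ is determined by $\sum_iy_{i,t}=s$. With the overflow set $S_t=\{i:\theta_{i,t}>\lambda_t\}$, the update is

$$\theta_{i,t+1}=\theta_{i,t}+\gamma\,\hat x_{i,t}\,\mathbb I\{i\notin S_t\}.\tag{4}$$

Here $\gamma=(k-K\sigma)\eta/K$ in the notation of [1], whose tuning makes $\gamma$ a constant multiple of $T^{-1/2}$. We consider three rules based on (3) and (4).

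**E3CS.** Submit $p_t$ and use $\hat x_{i,t}=x_{i,t}\mathbb I\{i\in A_t\}/p_{i,t}$.

**Loss-based E3CS.** Submit $p_t$ and use $\hat x_{i,t}=1-(1-x_{i,t})\mathbb I\{i\in A_t\}/p_{i,t}$. This is a natural alternative, because Fact 8 of [1] uses $\hat x_{i,t}\le1$, which the first estimator does not satisfy.

**Vertex rule.** Set $\gamma=\sqrt{B/(KT)}$. In each round:

1. Draw a vertex $V_t$ of $\mathcal P$ from a distribution with mean $p_t$, and submit $V_t$.
2. Compute $\bar\pi_{i,t}=\mathbb E_t\,\pi_i(V_t)$, averaging over that distribution.
3. Use $\hat x_{i,t}=1-(1-x_{i,t})\mathbb I\{i\in A_t\}/\bar\pi_{i,t}$.

### C. Theoretical Guarantees

Theorem 1 is proved in Appendix A, and the other theorems in Appendix B.

**Theorem 1 (Total distortion).** *Every $p\in(0,1]^K$ with sum $k$ satisfies*

$$\sum_i(p_i-\pi_i)_+\le\sum_i(1-r_i)_+\le c_*k+\tfrac12.$$

*Conversely, let $m=k-\lceil c_*k/(z_*-1)\rceil$ and $\sigma^\circ=(k-m)/(K-m)$. Let $p^\circ$ have its first $m$ entries equal to 1 and the rest equal to $\sigma^\circ$. There is $K_0(k)$ such that, for $K\ge K_0(k)$,*

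$$\sum_{i\le m}\big(1-\pi_i(p^\circ)\big)\ge c_*k-1.$$

**Theorem 2 (All rules).** *Let $0<\sigma<k/K$. Then $\alpha<1$ and $D>0$.*

*(a) There is a sequence on which every rule, even one that knows the sequence, has $\mathrm{CEP}\le\alpha\,\mathrm{OPT}$ and $R_T\ge DT$. If $K\ge K_0(k)$ and $\sigma=\sigma^\circ$, then $D\ge c_*k-1$.*

*(b) On every sequence, the vertex rule satisfies*

$$\mathrm{CEP}\ge\alpha\,\mathrm{OPT}-3\sqrt{BKT},\qquad R_T\le(D+1/e)T+3\sqrt{BKT}.$$

*The term $1/e$ can be dropped when $v$ has only two distinct entries.*

For the next two theorems, write $\mathcal E=B/\gamma+\gamma H_kKT$. For fixed $K$ and $k$, this is $O(\sqrt T)$ under the tuning of [1].

**Theorem 3 (E3CS).**

*(a) If $0<\gamma\le\sigma$, then on every sequence*

$$\mathrm{CEP}\ge\beta\,\mathrm{OPT}-\mathcal E,\qquad R_T\le(c_*k+\tfrac12)T+\mathcal E.$$

*(b) Let $0\le\sigma<k/K$ and let $\gamma>0$ be arbitrary. Some sequence has $\mathrm{OPT}=v_1T$ and $\mathrm{CEP}\le\beta\,\mathrm{OPT}$. If $K\ge K_0(k)$ and $\sigma\le\sigma^\circ$, some sequence has $R_T\ge(c_*k-1)T$.*

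*(c) Fix $K$, $k$, $0<\sigma<k/K$ and $c>0$, and let $\gamma=c/\sqrt T$. On some fixed instance with independent Bernoulli clients, $\mathbb E[\mathrm{OPT}-\sum_t\langle p_t,x_t\rangle]=\Omega(T)$.*

*Remark.* Part (c) shows that (1) fails under this sampler even if E3CS is credited with its nominal reward. At $\sigma=(k-1)/(K-1)$ we have $\alpha=\beta$, and this value tends to $1-(1-1/k)^k$ as $K\to\infty$. Hence $1-1/e$ is the best ratio valid for all parameters, for E3CS or any other rule.

**Theorem 4 (Loss-based E3CS).**

*(a) If $0\le\sigma<k/K$ and $0<\gamma\le1$, then on every sequence $R_T\le k(1-1/H_k)T+2\mathcal E$.*

*(b) Let $K\ge2k$ and $\varepsilon>0$. There is $\sigma_0>0$ with the following property. For every fixed $\sigma\in[0,\sigma_0]$ and $c>0$, with $\gamma=c/\sqrt T$ and $T$ large, there is a distribution over sequences with*

$$\mathbb E\,\mathrm{CEP}\le\varepsilon T,\qquad \mathbb E\,\mathrm{OPT}\ge\big(k(1-1/H_k)-\varepsilon\big)T.$$

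*Remark.* One may prefer a benchmark that also passes through the sampler. The best fixed vertex collects at least $\alpha\,\mathrm{OPT}$, by Claim 1(a). Moreover, $\alpha\to1$ as $\sigma\to0$, because $v$ tends to a 0/1 vector. For small quotas, Theorems 3(b) and 4(b) therefore also hold against this attainable benchmark, up to an arbitrarily small loss per round.

## V. Numerical Illustration

We evaluate the bounds at $K=100$, $k=20$ and $\sigma=0.1$, the setting called E3CS-0.5 in [1]. Here $v$ has eleven entries 1, one entry 0.2, and eighty-eight entries 0.1.

While client 1 is undrawn, the remaining weight of the others is at least $19,18,\dots,10$ in the first ten draws, and at least 8 in the last ten. Hence

$$D\ge11\cdot\tfrac{10}{20}\cdot(8/9)^{10}>1.69.$$

The bound (1) is less than $135.8\sqrt T$. Every rule therefore violates it on the sequence of Theorem 2(a) once $T\ge6500$.

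For E3CS, $\beta\approx0.68$, and the asymptotic regret is at most 3.59 models per round for every positive quota. For the loss-based variant, the worst-case figure tends to about 14.44 of the 20 models as $\sigma\to0$.

## VI. Conclusion and Future Prospect

With successive sampling and $0<\sigma<k/K$, a better selection rule can raise the efficiency ratio of E3CS from $\beta$ to $\alpha<1$, and no further. Sublinear regret requires changing the sampler or the allocation constraints. Our results concern participation and make no claim about model accuracy. We leave open whether the term $\frac12$ in Theorem 1 can be removed.

## Appendix A. Proof of the Distortion Bound

### A. Preliminary Facts

**Fact 2.** *Let $z>0$, $h=1-e^{-z}$ and $\xi\ge1$. Then*

$$\Phi(z,\xi):=\frac{(1-h\xi)(z\xi-1)}{z-h}\le c_*.$$

*Proof.* In $\xi$, this is a concave parabola with vertex $\xi_0(z)=\frac12(1/h+1/z)$ and maximum $M(z)=\frac14(1/h-1/z)$. The function $\xi_0$ decreases to $\frac12$, and $\xi_0(1)>1$. So $\xi_0(z_0)=1$ for a unique $z_0>1$.

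For $z\ge z_0$,

$$\Phi(z,\xi)\le\Phi(z,1)=\Big(e^z+\frac1{z-1}\Big)^{-1}\le c_*.$$

Also, $4M'(z)=z^{-2}-(2\sinh(z/2))^{-2}>0$. For $z\le z_0$, it follows that $\Phi(z,\xi)\le M(z_0)=\Phi(z_0,1)\le c_*$. ∎

**A comparison urn.** Take $m$ clocks of rate $w$ and an independent Poisson process of rate $d>0$. Stop at the $k$-th arrival of either kind. Let $n$ be the number of clocks that have not rung, and $J$ the number of Poisson arrivals. At each arrival, $n$ decreases by one with probability $nw/(nw+d)$, and otherwise $J$ increases by one. At the end, $J=k-m+n$.

**Fact 3.** *Indexed by arrivals, $n(1+w/d)^J$ is a martingale. If $w=1$, then $J+dH_n$ is a submartingale, where $H_0=0$.*

*Proof.* The first assertion is the identity

$$\frac{nw}{nw+d}(n-1)+\frac d{nw+d}\,n\Big(1+\frac wd\Big)=n.$$

The second process has drift $\frac d{n+d}-\frac n{n+d}\cdot\frac dn=0$ when $n\ge1$, and drift 1 when $n=0$. ∎

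### B. Upper Bound

The first inequality of Theorem 1 holds because $p_i\le1$.

**Reduction to the urn.** Let $U=\{i:r_i<1\}$, and in this subsection write $m=|U|$. We may assume $m\ge1$. Since $\sum_ip_ir_i=\sum_ip_i$, the weight $d=\sum_{i\notin U}p_i$ is positive. Put $w=(k-d)/m\in(0,1]$.

Let $N_U(u)$ and $N_{U^c}(u)$ count the clocks inside and outside $U$ that have rung by time $u$. By (2),

$$\sum_{i\in U}r_i=\int_0^\infty\mathbb E\Big[\big(m-N_U(u)\big)\,\mathbb I\{N_U(u)+N_{U^c}(u)<k\}\Big]du.$$

The two counts are independent, and the bracket is nonincreasing in each. Replacing every rate in $U$ by $w$ increases $N_U(u)$ stochastically, by Fact 1. Replacing each outside clock by a Poisson process of the same rate increases $N_{U^c}(u)$ stochastically. The resulting system is the comparison urn.

Let $g$ be the probability that a given clock has not rung when the urn stops, and put $r=(1-g)/w$. The derivation of (2) also applies to the urn, so

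$$\sum_i(1-r_i)_+\le m(1-r).\tag{5}$$

In particular, $r<1$.

**Estimate in the urn.** At the end, $\mathbb En=mg$ and

$$\bar J:=\mathbb EJ=k-mwr=d+mw(1-r).$$

The map $n\mapsto n(1+w/d)^{k-m+n}$ is convex on $[0,\infty)$. Fact 3 and Jensen's inequality give $g(1+w/d)^{\bar J}\le1$.

Set $\tau=\bar J/(d+w/2)$. Since $\ln(1+w/d)\ge w/(d+w/2)$, we obtain $g\le e^{-w\tau}$, that is,

$$r\ge\frac{1-e^{-w\tau}}w.\tag{6}$$

**Combining the bounds.** If $\tau\le1$, then $d+mw(1-r)\le d+w/2$, so $m(1-r)\le\frac12$.

Now let $\tau>1$. The identities $k=d+mw$ and $(d+w/2)\tau=k-mwr$ give

$$mw(\tau-r)=k(\tau-1)+w\tau/2.$$

Consequently,

$$m(1-r)=k\,\frac{(1-r)(\tau-1)}{w(\tau-r)}+\frac{\tau(1-r)}{2(\tau-r)}.$$

The last term is at most $\frac12$. The coefficient of $k$ is decreasing in $r$. By (6) and Fact 2, it is at most $\Phi(w\tau,1/w)\le c_*$. Together with (5), this proves the upper bound.

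### C. Lower Bound

Take $m$ as in Theorem 1, $d=k-m$ and $w=1$. Since $c_*/(z_*-1)=0.323\ldots$, we have $1\le d\le k-1$.

Let $\bar n=\mathbb En$ at the end of the urn, so that $\mathbb EJ=d+\bar n$. Fact 3 and Jensen's inequality give

$$1+\frac{\bar n}d\ge\mathbb E[H_m-H_n]\ge\mathbb E\ln\frac{m+1}{n+1}\ge\ln\frac{m+1}{\bar n+1}.$$

Therefore

$$(\bar n+1)e^{1+\bar n/d}\ge m+1>k-\frac{c_*k}{z_*-1}=c_*ke^{z_*}.$$

If $\bar n\le c_*k-1$, then $\bar n/d\le z_*-1$, and the left side is at most $c_*ke^{z_*}$. This contradiction shows that $\bar n>c_*k-1$.

Under $p^\circ$, the remaining weight of the light clients stays in $[d-k\sigma^\circ,d]$. As $K\to\infty$, the transition probabilities of the $k$ draws converge to those of the urn. Hence $\sum_{i\le m}(1-\pi_i(p^\circ))\to\bar n$, which completes the proof. ∎

## Appendix B. Proofs of the Regret Bounds

### A. Preliminary Fact

**Fact 4.** *In (3) and (4), suppose that $\gamma\hat x_{i,t}\le1$ always, and that $\mathbb E_t\hat x_{i,t}\ge0$ for $i\in S_t$. Then, for every $q\in\mathcal P$,*

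$$\mathbb E\sum_t\langle q-p_t,\hat x_t\rangle\le\frac B\gamma+\gamma\,\mathbb E\sum_{t,i}p_{i,t}\hat x_{i,t}^2.$$

*Proof.* Write $q_i=\sigma+(1-\sigma)y_i^*$, so that $y^*\in[0,1]^K$ has sum $s$. Let $G(u)=e^u$ for $u\le0$ and $G(u)=1+u$ for $u\ge0$. Define

$$\Psi(\theta)=\min_\mu\Big\{s\mu+\sum_iG(\theta_i-\mu)\Big\}.$$

The minimizer at $\theta_t$ is $\lambda_t$. We have $\Psi(0)=s+s\ln(K/s)\le s+B$. Since $G(u)\ge y_i^*(1+u)$, we also have $\Psi(\theta)\ge s+\langle y^*,\theta\rangle$.

Bound $\Psi(\theta_{t+1})$ by taking $\mu=\lambda_t$. Using $G(u)\le e^u$, and $e^z\le1+z+z^2$ for $z\le1$, we get

$$\Psi(\theta_{t+1})-\Psi(\theta_t)\le\sum_{i\notin S_t}y_{i,t}\big(\gamma\hat x_{i,t}+\gamma^2\hat x_{i,t}^2\big).$$

Summing over $t$ and using $y_{i,t}\le p_{i,t}$ yields

$$\sum_t\sum_{i\notin S_t}(y_i^*-y_{i,t})\hat x_{i,t}\le\frac B\gamma+\gamma\sum_{t,i}p_{i,t}\hat x_{i,t}^2.$$

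The omitted terms have nonpositive expectation, because $y_{i,t}=1$ on $S_t$. Finally, $q-p_t=(1-\sigma)(y^*-y_t)$. ∎

### B. Proof of Theorem 2

The vector $v$ is not uniform, so $\alpha<1$ by Claim 1(a).

(a) Let the first $n_1$ clients always succeed and the rest always fail. Then $\mathrm{OPT}=n_1v_1T$. By Claim 2, every submitted vector yields at most $n_1\alpha v_1$ expected successes. If $\sigma=\sigma^\circ$, then $v=p^\circ$, and Theorem 1 gives $D\ge c_*k-1$.

(b) Claim 1(a) gives $\pi_i(V)\ge\alpha V_i$ at every vertex $V$, so $\bar\pi_{i,t}\ge\alpha p_{i,t}$. The estimator is unbiased and at most 1, and $\gamma\le1$. Moreover,

$$p_{i,t}\mathbb E_t\hat x_{i,t}^2\le p_{i,t}/\bar\pi_{i,t}\le1/\alpha\le2.$$

Fact 4 therefore gives

$$\mathbb E\sum_t\langle p_t,x_t\rangle\ge\mathrm{OPT}-3\sqrt{BKT}.$$

Since $\mathrm{CEP}=\mathbb E\sum_t\langle\bar\pi_t,x_t\rangle$, the first bound follows.

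For the second bound, note that $\langle p_t-\bar\pi_t,x_t\rangle\le\sum_i(v_i-\pi_i(v))_+$. The largest entries of $v$ contribute $D$ to this sum. The smallest contribute nothing, by Claim 1(a). At most one entry remains, and it contributes at most $1/e$, by Claim 1(b). ∎

### C. Proof of Theorem 3

(a) Write $r_{i,t}=r_i(p_t)$. We have $\gamma\hat x_{i,t}\le\gamma/\sigma\le1$, $\ \mathbb E_t\hat x_{i,t}=r_{i,t}x_{i,t}$, and $p_{i,t}\mathbb E_t\hat x_{i,t}^2\le H_k$. Also, $\langle p_t,\hat x_t\rangle$ is exactly the number of returned models. For every $q\in\mathcal P$, Fact 4 gives

$$\mathrm{CEP}\ge\mathbb E\sum_{t,i}q_ir_{i,t}x_{i,t}-\mathcal E.\tag{7}$$

Take $q$ optimal. Claim 2 gives the first bound. The second follows from Theorem 1, because $\sum_iq_i(1-r_{i,t})x_{i,t}\le\sum_i(1-r_{i,t})_+$.

(b) Let a fixed set of clients always succeed and the rest always fail. The failing clients keep $\theta_i=0$, so they have equal allocations in every round. In the clock representation, raising the rates of successful clients and lowering the other rates can only increase the number of successful clients drawn.

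With one successful client, every $p_t$ can be changed into $\bar v$ in this way. Thus $\mathrm{CEP}\le\beta v_1T$, while $\mathrm{OPT}=v_1T$.

With $m$ successful clients, every $p_t$ can be changed into $p^\circ$. Thus $\mathrm{CEP}\le T\sum_{i\le m}\pi_i(p^\circ)$. If $\sigma\le\sigma^\circ$, then $p^\circ\in\mathcal P$ and $\mathrm{OPT}=mT$. Theorem 1 gives the claim.

(c) Let

$$\mathcal Q=\Big\{p\in\mathcal P:\ \sum_{j>k}p_j\le\tfrac12(K-k)(\sigma+k/K)\Big\}.$$

This compact set excludes the uniform allocation. By Claim 1(a) and continuity, there is $\delta>0$ such that $\frac1K\sum_ir_i\ge1+\delta$ on $\mathcal Q$. This average is at least 1 on all of $\mathcal P$.

Let the first $k$ clients always succeed, and let the others succeed independently with probability $\rho=1/(1+\delta/2)$. Let $\phi$ be the expected fraction of rounds with $p_t\in\mathcal Q$. Apply (7) with $q$ uniform and average over the sequence. Since $x_t$ is independent of $p_t$,

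$$kT\ge\rho k(1+\delta\phi)T-\mathcal E.$$

Hence $\phi\le\frac12+o(1)$.

Now compare with a fixed allocation in $\mathcal P$ that gives $\sigma$ to each $j>k$. The conditional expected nominal regret of round $t$ is

$$(1-\rho)\Big(\sum_{j>k}p_{j,t}-(K-k)\sigma\Big).$$

This is always nonnegative, and outside $\mathcal Q$ it is at least a positive constant. ∎

### D. Proof of Theorem 4

(a) Here $\hat x_{i,t}\le1$, and $\hat x_{i,t}\ge0$ on $S_t$, where $p_{i,t}=1$. Also,

$$\mathbb E_t\hat x_{i,t}=1-r_{i,t}(1-x_{i,t}),\qquad p_{i,t}\mathbb E_t\hat x_{i,t}^2\le p_{i,t}+r_{i,t}\le2H_k.$$

Let $F=kT-\mathrm{CEP}\le kT$ be the expected number of failures. Fact 4 and $r_{i,t}\le H_k$ give $F\le H_k(kT-\mathrm{OPT})+2\mathcal E$. Hence

$$R_T=F-(kT-\mathrm{OPT})\le(1-1/H_k)F+2\mathcal E.$$

(b) Call the first $k$ clients *incumbents* and the rest *challengers*. Fix $\ell\in(1/H_k,1)$.

**Choice of constants.** Suppose that the challengers have total weight at most $\delta$. For a challenger $j$,

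$$\min(C_j,Z)\ge\min\Big\{\max_{i\le k}C_i,\ \min_{i>k}C_i\Big\}.$$

The two variables in braces are independent. The first stochastically dominates the maximum of $k$ unit exponentials, which has mean $H_k$. The second dominates an exponential of rate $\delta$. By (2) and monotone convergence, $r_j$ has a lower bound that tends to $H_k$ as $\delta\to0$.

For every sufficiently small $\delta\le\frac14$, we therefore have

$$\ell r_j\ge1+3\delta\quad\text{whenever }\sum_{i>k}p_i\le\delta.\tag{8}$$

Fix such a $\delta$, and set $\sigma_0=e^{-M}=\delta/(2K)$. Define

$$L_{j,t}=\theta_{j,t}-\min_{i\le k}\theta_{i,t}.$$

Since $s\le k$ and all $y_{i,t}$ are positive, the incumbents cannot all have $y_{i,t}=1$. So $\lambda_t>\min_{i\le k}\theta_{i,t}$. Whenever $L_{j,t}\le0$, it follows that $j\notin S_t$ and

$$y_{j,t}=e^{L_{j,t}}\min_{i\le k}y_{i,t}.\tag{9}$$

**First phase.** For $T_1=\lceil T^{3/4}\rceil$ rounds, incumbents succeed and challengers fail. The incumbents have equal weights, lie outside $S_t$, and gain exactly $\gamma$ in log-weight per round. Thus $L_j$ never increases, and it drops by at least $\gamma$ whenever $j$ is drawn.

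While $L_j>-M-1$, equation (9) gives $p_j\ge e^{-M-1}s/K$. By Claim 1(b), $j$ is then drawn with at least a constant probability. So $L_j$ reaches $-M-1$ in expected time $O(1/\gamma)=o(T_1)$. By Markov's inequality, with probability $1-o(1)$ every challenger ends the phase with $L_j\le-M-1$. Assume this event below.

**Second phase.** Incumbents now always fail, and each challenger fails independently with probability $\ell$. Let $\zeta$ be the first round of this phase in which some $L_j>-M$.

Before $\zeta$, the challengers have total weight at most $K(\sigma+e^{-M})\le\delta$. Every incumbent therefore has $p_i\ge1-\delta$ and $y_i\ge\frac12$, and its log-weight falls by at most $2\delta\gamma$ per round. Hence

$$L_{j,t+1}-L_{j,t}\le\gamma Y_{j,t},\qquad Y_{j,t}=1+2\delta-\frac{(1-x_{j,t})\mathbb I\{j\in A_t\}}{p_{j,t}}.$$

We have $Y_{j,t}\le2$, and (8) gives $\mathbb E_tY_{j,t}\le-\delta$, where the expectation now includes $x_t$.

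When $t<\zeta$ and $L_{j,t}\in(-M-1,-M]$, equation (9) gives $p_{j,t}\ge e^{-M-1}/2$. In this band, $|Y_{j,t}|$ is therefore bounded independently of $T$. So there is $\kappa>0$, independent of $T$, with $\mathbb E_te^{\kappa Y_{j,t}}\le1$ in the band.

Suppose $\zeta\le T$. Then some $L_j$ rises by at least $1-2\gamma\ge\frac12$ over a stretch of consecutive rounds before $\zeta$, all of which begin in the band. For a fixed $j$ and a fixed starting round, the maximal inequality for nonnegative supermartingales bounds the probability of this by $e^{-\kappa/(2\gamma)}$. A union bound gives

$$\Pr(\zeta\le T)\le KTe^{-\kappa/(2\gamma)}=o(1).$$

**Combining the bounds.** A second-phase round before $\zeta$ yields at most $\sum_{j>k}\pi_j\le H_k\delta$ expected successes. Therefore

$$\mathbb E\,\mathrm{CEP}\le H_k\delta T+o(T).$$

Give $\sigma$ to each incumbent and $k(1-\sigma)/(K-k)$ to each challenger. This allocation lies in $\mathcal P$ because $K\ge2k$ and $\sigma<k/K$. Hence

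$$\mathbb E\,\mathrm{OPT}\ge k(1-\sigma)(1-\ell)(T-T_1).$$

Taking $\ell$ close to $1/H_k$, then $\delta$ small, and then $T$ large completes the proof. ∎
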